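# Differentiating Multiplier Methods for Optimization Problems with Lipschitzian Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study optimization problems that depend affinely on parameters and whose data have only Lipschitzian first derivatives. Assume the linear independence constraint qualification and the strong second-order sufficient condition. Then the local iterates of the multiplier method with large penalty parameters, and those of the linearly constrained Lagrangian method, are Lipschitzian functions of the parameters. We ask whether their derivatives converge to the derivative of the solution. For the multiplier method, they converge in the mean if the parameters include the right-hand sides of all the constraints. For the linearly constrained Lagrangian method this is false, but it becomes true if linear perturbations of the objective function are included as well. When both perturbations are present, we determine exactly which integral moduli of continuity $\omega$ of the second derivatives guarantee convergence almost everywhere, among moduli with $\omega(t)/\sqrt t$ nonincreasing. The criterion is $\sum_k\omega(1/(c_0\cdots c_{k-1}))<\infty$ for the multiplier method with nondecreasing penalty parameters $c_k$, and $\sum_k\omega(2^{-2^k})<\infty$ for the linearly constrained Lagrangian method.

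**Keywords:** augmented Lagrangian, multiplier method, linearized constraints, Lipschitzian derivatives, sensitivity, differentiation of iterative methods.

## 1. INTRODUCTION. THE TWO METHODS AND THE DERIVATIVES OF THEIR ITERATES

Consider the family of problems

$$f(p,x)-\langle a,x\rangle\to\min,\qquad h(p,x)=b_h,\qquad g(p,x)\le b_g \tag{1.1}$$

in the variable $x\in\mathbb R^n$. Its parameters are $p\in\mathbb R^d$ (possibly $d=0$), the *tilt* $a\in\mathbb R^n$, and the *right-hand side* $b=(b_h,b_g)\in\mathbb R^l\times\mathbb R^m$. We assume that $f$, $h$, and $g$ are affine in $p$. Their coefficients, which we call the *data*, are functions of $x$ with locally Lipschitzian first derivatives.

Put $u=(x,\lambda,\mu)$ and $L(p,u)=f(p,x)+\langle\lambda,h(p,x)\rangle+\langle\mu,g(p,x)\rangle$. The Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$L_x(p,u)=a,\quad h(p,x)=b_h,\quad \mu\ge0,\quad g(p,x)\le b_g,\quad\langle\mu,g(p,x)-b_g\rangle=0. \tag{1.2}$$

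A solution $\bar u=(\bar x,\bar\lambda,\bar\mu)$ of (1.2) for zero parameters will be called *regular* if the following two conditions hold.

- *Linear independence.* The gradients of the equality constraints and of the active inequality constraints are linearly independent at $\bar x$.
- *Strong second-order sufficiency.* Every matrix in the Clarke differential of $L_x(0,\cdot,\bar\lambda,\bar\mu)$ at $\bar x$ is positive definite on the subspace orthogonal to the gradients of the equality constraints and of the inequality constraints with $\bar\mu_i>0$.

Strict complementarity is not required.

In the *multiplier method* with penalty parameters $c_k>0$, the point $x^{k+1}$ is a stationary point of the function

$$f(p,x)-\langle a,x\rangle+\frac1{2c_k}\Big(\|\lambda^k+c_k(h(p,x)-b_h)\|^2+\|\max\{0,\mu^k+c_k(g(p,x)-b_g)\}\|^2\Big),$$

and

$$\lambda^{k+1}=\lambda^k+c_k(h(p,x^{k+1})-b_h),\qquad \mu^{k+1}=\max\{0,\mu^k+c_k(g(p,x^{k+1})-b_g)\}. \tag{1.3}$$

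The *linearly constrained Lagrangian (LCL) method* [1, 2] is stated for $g(p,x)=-x$ and a fixed $c\ge0$. Here $x^{k+1}$ is a stationary point of the problem

$$\begin{gathered}f(p,x)-\langle a,x\rangle+\langle\lambda^k,h(p,x)-b_h\rangle+\frac c2\|h(p,x)-b_h\|^2\to\min,\\ h(p,x^k)+h_x(p,x^k)(x-x^k)=b_h,\qquad -x\le b_g,\end{gathered} \tag{1.4}$$

and $(\lambda^{k+1}-\lambda^k,\mu^{k+1})$ is an associated multiplier. Both methods are supplemented with the localization condition

$$\|u^{k+1}-u^k\|\le\delta. \tag{1.5}$$

Izmailov and Kurennoy [3] proved that, near a regular solution, each method generates a *unique* sequence satisfying (1.5). The convergence is at least linear for the multiplier method with large $c_k$ and quadratic for the LCL method. Convergence under weaker regularity assumptions was later established in [4, 5].

Uniqueness has a further consequence. Once $u^0$ and the penalty parameters are fixed, each iterate is a function of the parameters of the problem. These functions are Lipschitzian, and so is the solution $S$ of (1.2). Hence all of them are differentiable almost everywhere. *Do the derivatives $(u^k)'$ converge to $S'$?* In other words, can the sensitivity of the solution be computed by differentiating the method?

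For continuously differentiable iterations, derivative convergence is classical [6, 7]. The closest nonsmooth result is due to Bolte, Pauwels, and Vaiter [8]. They prove convergence almost everywhere for contractive iterations that are path differentiable in the sense of [9], for instance, semialgebraic ones. Partly smooth problems are treated in [10]. Sensitivities obtained from augmented Lagrangian subproblems are analyzed in [11] under strict complementarity and Lipschitz continuity of the second derivatives. Lipschitzian dependence of Newton sequences on parameters is the subject of [12]. None of these results gives derivative convergence in the smoothness class of [3], since a Lipschitzian gradient need not be path differentiable.

To state our answer, we call a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ a *modulus* if $\omega(0+)=0$ and $\omega(t)/\sqrt t$ is nonincreasing. We set $\omega(0)=0$. A bounded measurable function $G$ has *mean modulus* $\omega$ at a point if, for some ball $O$ centered at that point,

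$$\int_O\|G(z+v)-G(z)\|\,dz=O(\omega(\|v\|))\quad\text{as }v\to0.$$

Any bounded function $\psi\ge0$ with $\psi(0+)=0$ is majorized by a modulus, namely by $\sqrt t+\sup_s\psi(s)\min\{1,\sqrt{t/s}\}$. Translation is continuous in the integral norm, so every bounded measurable function has some mean modulus. In particular, this is true of the second derivatives of the data.

In Section 4, we prove that the derivatives of the iterates of the multiplier method converge in the mean near a regular solution, provided that the $c_k$ are large and $b$ is among the varying parameters. No additional smoothness is needed. If $b$ is frozen, the assertion fails. If $a$ also varies and $\{c_k\}$ is nondecreasing, a mean modulus $\omega$ of the second derivatives guarantees convergence almost everywhere if and only if

$$\sum_{k\ge1}\omega\Big(\frac1{c_0c_1\cdots c_{k-1}}\Big)<\infty. \tag{1.6}$$

In Section 5, we show that the LCL method behaves differently. When only $b$ varies, the derivatives can fail to converge along every subsequence, even if the solution is a linear function of $b$. Convergence in the mean is restored when $a$ varies too. The criterion for convergence almost everywhere is then

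$$\sum_{k\ge1}\omega\big(2^{-2^k}\big)<\infty. \tag{1.7}$$

The positive results follow from a theorem on an abstract Newtonian scheme, proved in Section 2. Its starting point is the observation, used in [3], that each iterate solves a perturbed generalized equation exactly. We show that this perturbation changes the parameter by a mapping that cannot concentrate Lebesgue measure. Section 3 contains the constructions behind the negative results.

## 2. ABSTRACT NEWTONIAN SCHEME FOR PARAMETRIC GENERALIZED EQUATIONS

Norms are Euclidean, $B(z,t)$ is a closed ball, and $|E|$ is the Lebesgue measure of $E$. The letter $C$ denotes constants independent of $k$.

Consider the generalized equation

$$\Phi(p,u)+N(u)\ni r, \tag{2.1}$$

where $\Phi:\mathbb R^d\times\mathbb R^\nu\to\mathbb R^\nu$ and $N$ is set-valued. We write the scheme of [3] in terms of the *residual* $R$, which is the difference between $\Phi$ and its approximation. Given $u^k$ and an element $\pi^k$ of a set $\Pi$, the next iterate must satisfy (1.5) and

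$$\Phi(p,u^{k+1})+N(u^{k+1})\ni r+R(\pi^k,p,u^k,u^{k+1}). \tag{2.2}$$

The starting point $u^0$ and the sequence $\{\pi^k\}$ do not depend on $(p,r)$.

We need the following estimate, which is proved by a standard averaging argument.

**Lemma 1.** *Let $G$ have mean modulus $\omega$ at $\bar z\in\mathbb R^s$. There are a ball $O$ centered at $\bar z$ and a constant $C$ with the following property. If measurable mappings $T_1,T_2:\Omega\to O$ satisfy $\|T_1-T_2\|\le t$ and $|T_i^{-1}(E)|\le K|E|$ for all Borel sets $E$, then*

$$\int_\Omega\|G\circ T_1-G\circ T_2\|\le CK\omega(t).$$

**Proof.** Choose $O$ so that $\int_O\|G(z+v)-G(z)\|\,dz\le C_0\omega(\|v\|)$ whenever $\|v\|\le2\operatorname{diam}O$. We may assume that $0<t\le\operatorname{diam}O$. Let $A_t(z)$ be the mean value of $\|G(\cdot)-G(z)\|$ over $B(z,t)$. By Fubini's theorem, $\int_OA_t\le C_0\omega(t)$ and $\int_OA_{2t}\le\sqrt2C_0\omega(t)$.

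If $\|z_1-z_2\|\le t$, averaging the triangle inequality over $B(z_1,t)\subset B(z_2,2t)$ gives

$$\|G(z_1)-G(z_2)\|\le A_t(z_1)+2^sA_{2t}(z_2).$$

It remains to set $z_i=T_i(w)$ and integrate over $\Omega$. ∎

**Theorem 1.** *Let $V\subset\mathbb R^\nu$ be a linear subspace containing all the values of $R$. Suppose that the following conditions hold.*

(1) (*regularity*) *There is a neighborhood $U$ of $\bar u$ in which (2.1) has exactly one solution $S(p,r)$ for every $(p,r)\in\mathbb R^d\times\mathbb R^\nu$ near $0$. Moreover, $S(0,0)=\bar u$, and $S$ is Lipschitzian with a constant $\rho>0$.*

(2) (*smallness of the residual*) *We have $R(\pi,p,u,u)=0$, and there are $\theta\in[0,1/(6\rho))$ and $M\ge0$ such that*

$$\begin{aligned}\|R(\pi,p_1,\tilde u_1,u_1)&-R(\pi,p_2,\tilde u_2,u_2)\|\le\theta\|(u_1-\tilde u_1)-(u_2-\tilde u_2)\|\\&+M\max_i\|u_i-\tilde u_i\|\,\big(\|p_1-p_2\|+\|\tilde u_1-\tilde u_2\|+\|u_1-u_2\|\big)\end{aligned} \tag{2.3}$$

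*for all $\pi\in\Pi$, all $p_i$ near $0$, and all $\tilde u_i,u_i$ near $\bar u$.*

*Let primes denote derivatives with respect to $w=(p,r)\in\mathbb R^d\times V$, and let $\omega$ be any mean modulus of $S'$ at $0$. Then there is $\delta>0$ such that the following assertions hold for every sufficiently small open ball $\Omega\subset\mathbb R^d\times V$ centered at $0$, every $u^0$ sufficiently close to $\bar u$, and every $\{\pi^k\}\subset\Pi$.*

(a) *For each $w\in\Omega$, conditions (1.5) and (2.2) define a unique sequence $\{u^k(w)\}$. The mappings $u^k$ are Lipschitzian on $\Omega$ uniformly in $k$. The errors $e_k=\sup_\Omega\|u^k-S\|$ satisfy $e_{k+1}\le e_k/5$.*

(b) *The derivatives converge in the mean:* $\displaystyle\int_\Omega\|(u^k)'-S'\|=O(\omega(5^{-k}))$.

(c) *If $\sum_k\omega(e_k)<\infty$, then $(u^k)'\to S'$ almost everywhere in $\Omega$.*

**Proof.** Choose $\delta$ so small that $B(\bar u,2\delta)\subset U$ and $\kappa:=\theta+4M\delta\le1/(6\rho)$. We also require that (1) and (2) apply for $\|p\|,\|r\|\le\delta/\rho$ and $\tilde u,u\in B(\bar u,2\delta)$. On this set, $R$ has Lipschitz constant $\kappa$ in each of $p$, $\tilde u$, $u$, and

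$$\|R\|\le\kappa\|u-\tilde u\|\le2\delta/(3\rho).$$

Let the radius of $\Omega$ be at most $\delta/(4\rho)$, and let $\|u^0-\bar u\|\le\delta/4$.

For $w\in\Omega$ and $\tilde u\in B(S(w),\delta/2)$, the mapping $u\mapsto S(p,r+R(\pi,p,\tilde u,u))$ is a contraction of $B(\bar u,2\delta)$ into itself. Its fixed point $u$ is the only solution of the subproblem in this ball. Since $\|u-S(w)\|\le\|u-\tilde u\|/6$, we have $\|u-S(w)\|\le\|\tilde u-S(w)\|/5$. Hence $u\in B(\tilde u,\delta)\subset B(\bar u,2\delta)$. By induction, the sequence exists and is unique, and $e_{k+1}\le e_k/5$. For $k\ge1$, we have

$$u^k=S\circ T_k,\qquad T_k(w)=(p,r+R^k(w)),\qquad R^k(w)=R(\pi^{k-1},p,u^{k-1}(w),u^k(w)). \tag{2.4}$$

Let $\Delta$ denote the difference of values at two points of $\Omega$. By (2.4),

$$\|\Delta u^k\|\le\rho\|\Delta r\|+(\rho+1)\|\Delta p\|+\tfrac16\big(\|\Delta u^k\|+\|\Delta u^{k-1}\|\big).$$

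Since $\Delta u^0=0$, induction gives

$$\|\Delta u^k\|\le\tfrac32\big(\rho\|\Delta r\|+(\rho+1)\|\Delta p\|\big). \tag{2.5}$$

This proves (a).

If $\Delta p=0$, then (2.5) yields $\|\Delta R^k\|\le3\kappa\rho\|\Delta r\|\le\|\Delta r\|/2$. Thus, for fixed $p$, the mapping $r\mapsto r+R^k(p,r)$ has an inverse with Lipschitz constant $2$. Its values lie in $V$, and so Fubini's theorem gives

$$|T_k^{-1}(E)|\le2^{\dim V}|E|\quad\text{for all Borel sets }E\subset\mathbb R^d\times V. \tag{2.6}$$

By Rademacher's theorem and (2.6), for almost every $w\in\Omega$, the restriction of $S$ to $\mathbb R^d\times V$ is differentiable at $w$ and at all the points $T_k(w)$. Also, all $u^k$ and $R^k$ are differentiable at almost every $w$. At such points, (2.3) and (2.5) imply

$$\|(R^k)'\|\le\theta\|(u^k)'-(u^{k-1})'\|+Ce_{k-1}. \tag{2.7}$$

Put $D_k=\|(u^k)'-S'\|$. The chain rule in (2.4) gives $D_k\le\|S'\circ T_k-S'\|+\rho\|(R^k)'\|$. In view of (2.7),

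$$D_k\le\tfrac15D_{k-1}+\tfrac65\|S'\circ T_k-S'\|+Ce_{k-1}. \tag{2.8}$$

Next, $\|T_k(w)-w\|\le2\kappa e_{k-1}$. If $\Omega$ and $\|u^0-\bar u\|$ are small enough, Lemma 1 therefore applies to $G=S'$ with the mappings $T_k$ and the identity. Since $t=O(\omega(t))$ as $t\to0$, we obtain

$$\int_\Omega D_k\le\frac15\int_\Omega D_{k-1}+C\omega(e_{k-1}). \tag{2.9}$$

For $j\le k$, we have $\omega(e_j)\le C5^{(k-j)/2}\omega(5^{-k})$. Iterating (2.9) now proves (b). Under the assumption of (c), summing (2.9) gives $\int_\Omega\sum_kD_k<\infty$. Hence $D_k\to0$ almost everywhere. ∎

The functions $D_k$ are uniformly bounded. Consequently, (b) implies that $u^k\to S$ in the Sobolev space $W^{1,s}(\Omega)$ for every finite $s\ge1$.

## 3. TWO CONSTRUCTIONS

The first construction places small changes of slope where the iterates will meet them infinitely often. It is known that translates of a bounded function need not converge almost everywhere, even after averaging [13]. Our random choice of intervals is in the spirit of [14]. Here the modulus is prescribed, and the points to be caught depend on the function being constructed.

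Fix positive numbers $\varepsilon_k$, $k\ge1$, such that

$$\varepsilon_1\le1/2,\qquad\varepsilon_{k+1}\le\varepsilon_k/2,\qquad\varepsilon_{2k}\le\varepsilon_k^2. \tag{3.1}$$

These conditions hold for $\varepsilon_k=2^{-2^k}$. They also hold for $\varepsilon_k=1/(c_0\cdots c_{k-1})$ if $\{c_k\}$ is nondecreasing and $c_0\ge2$. For any modulus $\omega$ and any $\gamma>0$,

$$\sum_{k\ge2}\omega(\varepsilon_k^\gamma)\le2\sum_{k\ge1}\omega(\varepsilon_{2k}^\gamma)\le2\sum_{k\ge1}\omega(\varepsilon_k^{2\gamma}). \tag{3.2}$$

Therefore, the convergence of $\sum_k\omega(\varepsilon_k^\gamma)$ does not depend on $\gamma$.

Let $\mathcal F$ be the set of functions $F:\mathbb R\to\mathbb R$ with $F(1)=0$ whose difference quotients all lie in $[1,2]$. Let $\Xi$ be a box with normalized Lebesgue measure $\mathsf P$. Suppose that we are given a measurable function $x^*:\Xi\to(0,2)$ and, for each $F\in\mathcal F$, measurable functions $x^k_F:\Xi\to(0,2)$, $k\ge1$, with the following properties.

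(A) There is a constant $K$ such that $\mathsf P(x^*\in E)\le K|E|$ and $\mathsf P(x_F^k\in E)\le K|E|$ for all $F$, $k$, and Borel sets $E$.

(B) For each $F$, almost surely $|x_F^{k+1}-x^*|\le|x_F^k-x^*|/2$ and $|x_F^k-x^*|\ge\varepsilon_k^\gamma$ for all $k$. The exponent $\gamma$ may depend on $F$ and on the point of $\Xi$.

(C) Let $F,\tilde F\in\mathcal F$ agree outside a bounded open set $E$, and let $x_F^1,\dots,x_F^{k-1}\notin E$. If $x_F^k\notin E$, then $x_{\tilde F}^k=x_F^k$. Otherwise, these two points lie in the same component of $E$.

**Lemma 2.** *Assume (3.1) and* (A)–(C). *If $\omega$ is a modulus with $\sum_k\omega(\varepsilon_k)=\infty$, then there is $F\in\mathcal F$ such that $F'$ has mean modulus $\omega$ at every point and, almost surely, $F'(x_F^k)$ does not converge to $F'(x^*)$.*

**Proof.** After rescaling $\omega$, we may assume that $\omega(1)\le1$.

*Step 1.* Fix $F\in\mathcal F$ and $\eta\in(0,1)$. We find a finite union $E\subset(0,2)$ of disjoint open dyadic intervals $I$, each of length at most $1/2$, such that

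$$\sum_I\min\{|I|,t\}\le5\eta\,\omega(t)\quad\forall t>0,\qquad \mathsf P(x_F^k\in E\text{ for some }k)>1-\eta. \tag{3.3}$$

In particular, $|E|\le5\eta$.

Take $\gamma\ge1$ for which (B) holds on an event of probability greater than $1-\eta/2$. Let $t_k$ be the largest integer power of $2$ not exceeding $\varepsilon_k^\gamma$. Then $t_{k+1}\le t_k/2$, and $\sum_k\omega(t_k)=\infty$ by (3.2). On the chosen event, the points $x_F^1,\dots,x_F^k$ are at mutual distances at least $t_k$. By (A), almost surely none of them is a dyadic rational. Thus they occupy $k$ of the $2/t_k$ dyadic intervals of length $t_k$ in $(0,2)$.

Put $\beta_k=\eta(\omega(t_k)-\omega(t_{k+1}))$. For each $k\le k_*$, draw $n_k=\lfloor\beta_k/t_k\rfloor$ dyadic intervals of length $t_k$, uniformly and independently. For a fixed point of the chosen event, the chance that all the intervals drawn miss the trajectory is at most

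$$\prod_{k\le k_*}(1-kt_k/2)^{n_k}\le\exp\Big(-\frac12\sum_{k\le k_*}k(\beta_k-t_k)\Big).$$

This tends to zero as $k_*\to\infty$, because $\sum_kk\beta_k=\eta\sum_k\omega(t_k)=\infty$ and $\sum_kkt_k<\infty$. By Fubini's theorem, some draw satisfies the second inequality in (3.3). We keep only the maximal intervals of this draw, which are disjoint. Then

$$\sum_I\min\{|I|,t\}\le\sum_{t_k\le t}\beta_k+\eta\sum_{t_k>t}\omega(t_k)\frac t{t_k}\le\eta\,\omega(t)\Big(1+\sum_{t_k>t}\sqrt{t/t_k}\Big)\le5\eta\,\omega(t).$$

*Step 2.* We construct piecewise affine functions $F_j\in\mathcal F$ with slopes in $(1,2)$ and finitely many breakpoints, all dyadic. Start with $F_0(x)=\frac32(x-1)$ and $m_0=0$.

Given $F_{j-1}$, choose $k_j>m_{j-1}$ so that, with probability greater than $1-2^{-j}$, the point $x^*$ and all $x^k_{F_{j-1}}$ with $k\ge k_j$ lie inside one affine piece of $F_{j-1}$. This is possible by (A) and (B). Take $\eta_j\le2^{-j}/k_j$ so small that no open dyadic interval of length at most $5\eta_j$ contains a breakpoint. Let $E_j$ be the set given by Step 1 for $F_{j-1}$ and $\eta_j$. Choose $m_j\ge k_j$ so that the trajectory for $F_{j-1}$ enters $E_j$ by time $m_j$ with probability greater than $1-\eta_j$.

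Put $\alpha(\sigma)=\frac12\min\{\sigma-1,2-\sigma\}$. On each interval of $E_j$, replace the slope $\sigma$ of $F_{j-1}$ by $\sigma+\alpha(\sigma)$ on the left half and by $\sigma-\alpha(\sigma)$ on the right half. This defines $F_j$, which equals $F_{j-1}$ outside $E_j$.

Since $\sum_j|E_j|<\infty$, the functions $F_j$ converge uniformly to some $F\in\mathcal F$, and $\int|F_j'-F'|\to0$. The change on an interval $I$ contributes at most $\min\{|I|,t\}$ to $\int|F'(x+t)-F'(x)|\,dx$. By (3.3), this integral is at most $5\omega(t)$.

*Step 3.* Let $H_j=\bigcup_{i>j}E_i$. Then $F=F_j$ outside $H_j$, and so $F'=F_j'$ almost everywhere outside $H_j$. Also, $|H_j|\le5\cdot2^{-j}/m_j$ for $j\ge1$. By (A) and the choices in Step 2, the following statements hold outside an event of probability $O(2^{-j})$:

- the trajectory for $F_{j-1}$ first enters $E_j$ at a time $k\in[k_j,m_j]$, and it does so in the affine piece containing $x^*$;
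- the trajectory for $F_j$ avoids $H_j$ up to time $m_j$;
- $x^*\notin H_{j-1}$.

Applying (C) twice, we see that $x_F^k=x_{F_j}^k$ lies in the same interval of $E_j$ as $x_{F_{j-1}}^k$. Discarding a null event by means of (A), we obtain

$$F'(x^*)=F_{j-1}'(x^*)\in(1,2),\qquad|F'(x_F^k)-F'(x^*)|=\alpha(F'(x^*))>0.$$

By the Borel–Cantelli lemma, almost surely this happens for all large $j$. Since $k\ge k_j\to\infty$ and $\alpha(F'(x^*))$ does not depend on $j$, the lemma follows. ∎

The second construction hides oscillations just off the set on which the solutions lie. It is related to the known discontinuity of composition with a Lipschitzian mapping in vector-valued Sobolev spaces [15].

Take a smooth function $\chi\ge0$ supported in $\{1/2\le|t|\le2\}$ such that $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t\ne0$. Define

$$\Psi(x_1,x_2)=\sum_{j\ge0}16^{-j}\chi(2^jx_2)\cos(4^jx_1),\qquad f_*(x)=\tfrac12\|x\|^2+\tfrac12\Psi(x). \tag{3.4}$$

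The function $\Psi$ is smooth for $x_2\neq0$, and $\Psi=O(x_2^4)$. Denoting partial derivatives by subscripts, we have

$$\begin{gathered}\Psi_1=O(x_2^2),\quad\Psi_2=O(|x_2|^3),\quad\Psi_{12}=O(|x_2|),\quad\Psi_{22}=O(x_2^2),\\ \Psi_{11}=-\sum_{j\ge0}\chi(2^jx_2)\cos(4^jx_1)\in[-1,1].\end{gathered} \tag{3.5}$$

Thus $f_*$ has a Lipschitzian gradient, is twice differentiable everywhere, and is strongly convex near $0$.

**Lemma 3.** *Let $I$ be a bounded open interval, and let $x^k:I\to\mathbb R^2$ be Lipschitzian uniformly in $k$. Suppose that $x_2^k\to0$ uniformly. Suppose also that, for all large $k$, $x_2^k\ne0$ and $dx_1^k/dt\ge1/2$ almost everywhere. Then, for any infinite set of indices, almost every $t\in I$ satisfies $\Psi_{11}(x^k(t))\le-1/2$ for infinitely many $k$ in this set.*

**Proof.** Let $\ell$ be a common Lipschitz constant, and let $Z_k=\{t:\Psi_{11}(x^k(t))\le-1/2\}$. Fix a subinterval $I'\subset I$ and a large $k$. For $t$ in the middle half of $I'$ with $x_2^k(t)\ne0$, define $j$ by $2^{-j-1}\le|x_2^k(t)|<2^{-j}$. Let $J_t$ be the interval of radius $16\pi4^{-j}$ centered at $t$.

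The index $j$ is large uniformly in $t$. Hence $J_t\subset I'$, and $2^{-j-2}<|x_2^k|<2^{-j+1}$ on $J_t$. Only the terms with indices $j-1,\dots,j+2$ then contribute to $\Psi_{11}(x^k)$. All four cosines exceed $1/2$ when $x_1^k$ is within $4^{-j-2}$ of a multiple of $8\pi4^{-j}$. The interval $x_1^k(J_t)$ has length at least $16\pi4^{-j}$, so it contains one such window. Therefore,

$$|Z_k\cap J_t|\ge2\cdot4^{-j-2}/\ell=\kappa_0|J_t|,$$

where $\kappa_0>0$ depends only on $\ell$.

The Vitali covering lemma now gives $|Z_k\cap I'|\ge\kappa_0|I'|/10$ for all large $k$. The same bound holds for the upper limit of the sets $Z_k$ along any subsequence. Since $I'$ is arbitrary, this upper limit has full measure by the Lebesgue density theorem. ∎

## 4. DERIVATIVE CONVERGENCE FOR THE MULTIPLIER METHOD

System (1.2) takes the form (2.1) with

$$\Phi(p,u)=(L_x(p,u),h(p,x),g(p,x)),\qquad N=-N_Q,\qquad r=(a,b),$$

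where $N_Q$ is the normal cone mapping of $Q=\mathbb R^n\times\mathbb R^l\times\mathbb R^m_+$.

We use the following known result (see [3, Section 3] and [16]). If $\bar u$ is regular, then, for $p=0$ and all small $r$, system (1.2) has a unique solution $S_0(r)$ in a fixed neighborhood of $\bar u$, and $S_0$ is Lipschitzian. For small $p$, the system is locally equivalent to

$$u=S_0\big(r+\Phi(0,u)-\Phi(p,u)\big).$$

The mapping $\Phi(0,\cdot)-\Phi(p,\cdot)$ is linear in $p$. Near $\bar u$, its norm and its Lipschitz constant are $O(\|p\|)$. Hence the contraction principle yields condition (1) of Theorem 1.

When all the parameters vary, $S'$ inherits its mean modulus from the data.

**Lemma 4.** *Let $\bar u$ be regular, and let the second derivatives of the data have mean modulus $\omega$ at $\bar x$. Then the derivative of $S$ with respect to $(p,a,b)$ has mean modulus $\omega$ at $0$.*

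**Proof.** We use Robinson's normal map [17]. For $z=(x,\lambda,\zeta)$, put $z_+=(x,\lambda,\max\{0,\zeta\})$, and define

$$\Theta(p,z)=\big(p,\ \Phi(p,z_+)-z+z_+\big),\qquad Z(p,r)=\big(p,\ S(p,r)+\Phi(p,S(p,r))-r\big).$$

The inclusion $z-u\in N_Q(u)$ is equivalent to $u=z_+$. It follows that $\Theta$ and $Z$ are mutually inverse Lipschitzian mappings near $Z(0)$ and $0$. Moreover, $S=P\circ Z$, where $P(p,z)=z_+$. Thus $S'=G\circ Z$ almost everywhere, with $G=P'(\Theta')^{-1}$, and $(\Theta')^{-1}$ is essentially bounded.

The entries of $P'$ and $\Theta'$ are sums of products of Lipschitzian functions, indicator functions of the half-spaces $\{\zeta_i>0\}$, and second derivatives of the data at $x$. Each of these factors has mean modulus $\omega$. This property is preserved by sums and products. It is also preserved by bounded inversion, since $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $G$ has mean modulus $\omega$ at $Z(0)$. It remains to apply Lemma 1 with $T_1=Z$ and $T_2=Z(\cdot+v)$. ∎

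The second relation in (1.3) is equivalent to

$$g(p,x^{k+1})-b_g-(\mu^{k+1}-\mu^k)/c_k\in N_{\mathbb R_+^m}(\mu^{k+1}).$$

Given (1.3), the stationarity of $x^{k+1}$ means that $L_x(p,u^{k+1})=a$. Thus the multiplier method is scheme (2.2) with

$$R(c,p,\tilde u,u)=\frac1c\,(0,\lambda-\tilde\lambda,\mu-\tilde\mu).$$

This residual perturbs only the right-hand side. We may therefore take either $V=\{0\}\times\mathbb R^l\times\mathbb R^m$ or $V=\mathbb R^\nu$.

Put $\bar c=\max\{4,7\rho,2\rho^2\}$ and $\Pi=[\bar c,\infty)$. Condition (2) holds with $\theta=1/\bar c$ and $M=0$. Furthermore, (2.4) gives

$$e_{k+1}\le\frac\rho{c_k}(e_{k+1}+e_k)\le\frac{6\rho}{5c_k}e_k\le c_k^{-1/2}e_k.$$

For nondecreasing $c_k$, it follows from (3.2) that (1.6) implies $\sum_k\omega(e_k)<\infty$. Theorem 1 and Lemma 4 now give the following result.

**Theorem 2.** *Let $\bar u$ be a regular solution of (1.2). There are $\bar c>0$ and $\delta>0$ such that the following holds for every $\{c_k\}\subset[\bar c,\infty)$ and every $u^0$ sufficiently close to $\bar u$. For $(p,a,b)$ near $0$, the multiplier method with condition (1.5) has unique iterates, which are Lipschitzian in the parameters uniformly in $k$. Moreover:*

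(a) *For $a=0$, the derivatives of the iterates with respect to $(p,b)$ converge to the derivative of the solution in the mean on a neighborhood of $0$. The same is true for the parameters $(p,a,b)$.*

(b) *Suppose that the second derivatives of the data have mean modulus $\omega$ at $\bar x$, that $\{c_k\}$ is nondecreasing, and that (1.6) holds. Then the derivatives converge at almost every $(p,a,b)$ near $0$.*

We now show that neither the varying right-hand side nor condition (1.6) can be dropped. A dot will denote the derivative with respect to the scalar parameter under discussion.

Consider first the problem

$$f_*(x)-px_1\to\min,\qquad x_2=0, \tag{4.1}$$

with $f_*$ from (3.4). Its solution is $x=(p,0)$, $\lambda=0$, and it is regular at $p=0$. Let $\{c_k\}$ and $u^0$ be as in Theorem 2, with $\lambda^0\ne0$. For $k\ge1$,

$$x_1^k+\tfrac12\Psi_1(x^k)=p,\qquad x_2^k+\tfrac12\Psi_2(x^k)+\lambda^k=0,\qquad\lambda^k=\lambda^{k-1}+c_{k-1}x_2^k.$$

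By (3.5) and the second equation, $x_2^k=0$ if and only if $\lambda^k=0$. The third equation then shows by induction that neither ever vanishes. Differentiating the first equation in $p$ gives

$$\big(1+\tfrac12\Psi_{11}(x^k)\big)\dot x_1^k=1+o(1)$$

uniformly almost everywhere. Hence $\dot x_1^k\ge1/2$ for large $k$, and Lemma 3 applies. Whenever $\Psi_{11}(x^k)\le-1/2$, we have $\dot x_1^k\ge4/3-o(1)$, whereas the correct value is $1$.

Next, let $\{c_k\}$ be nondecreasing with $c_0\ge4$, and put $\varepsilon_k=1/(c_0\cdots c_{k-1})$. For $F\in\mathcal F$, consider the problem

$$\int_1^xF(t)\,dt-ax\to\min,\qquad x-1=b. \tag{4.2}$$

Its solution is $x^*=1+b$, $\lambda^*=a-F(x^*)$, and it is regular for $a=b=0$. Let $\Xi=[-1/8,1/8]^3$ be the set of triples $(a,b,\lambda^0)$. The iterates are determined by

$$F(x^{k+1})+c_k(x^{k+1}-x^*)=a-\lambda^k,\qquad F(x^{k+1})+\lambda^{k+1}=a. \tag{4.3}$$

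In particular, the right-hand side of the first equation equals $F(x^k)$ for $k\ge1$. We verify the hypotheses of Lemma 2.

By induction, $x^k$ increases in $b$ with slope at least $c_{k-1}/(c_{k-1}+2)\ge2/3$. This gives (A).

We have $|x^1-x^*|\le1/10$, and $x^1\ne x^*$ unless $a-\lambda^0=F(x^*)$. Outside this null set, for $k\ge1$,

$$c_k^{-2}\le\frac1{c_k+2}\le\frac{x^{k+1}-x^*}{x^k-x^*}\le\frac2{c_k+1}\le\frac12.$$

This gives (B), and the iterates stay in $(0,2)$.

Finally, the left-hand side of the first equation in (4.3) is strictly increasing in $x^{k+1}$. Changing $F$ on an open set $E$ therefore leaves a root outside $E$ in place and keeps a root inside $E$ in its component. Induction on $k$ gives (C).

At almost every point of $\Xi$, differentiation in $b$ yields

$$F'(x^k)\dot x^k+\dot\lambda^k=0,\qquad F'(x^*)+\dot\lambda^*=0.$$

Convergence of $(\dot x^k,\dot\lambda^k)$ to $(1,\dot\lambda^*)$ would thus force $F'(x^k)\to F'(x^*)$. If (1.6) fails, Lemma 2 provides an $F$ for which this almost never occurs. We have proved the following theorem.

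**Theorem 3.** (a) *For problem (4.1), let $\{c_k\}$ and $u^0$ be as in Theorem 2, with $\lambda^0\ne0$. Along any fixed subsequence, the derivatives of the iterates with respect to $p$ fail to converge to the derivative of the solution at almost every $p$ near $0$.*

(b) *Let $\{c_k\}\subset[4,\infty)$ be nondecreasing, and let $\omega$ be a modulus violating (1.6). There is a strongly convex problem (4.2) whose objective function has a second derivative with mean modulus $\omega$ and which has the following property. For almost every $(a,b,\lambda^0)$ near $0$, the derivatives of the iterates with respect to $b$ do not converge to the derivative of the solution.*

For every such sequence $\{c_k\}$, some modulus satisfies $\omega(\varepsilon_k)\ge1/k$ and hence violates (1.6). Thus no prescribed growth of the penalty parameter ensures convergence almost everywhere for all problems with Lipschitzian derivatives.

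## 5. DERIVATIVE CONVERGENCE FOR THE LINEARLY CONSTRAINED LAGRANGIAN METHOD

Put

$$\varphi=h(p,x)-h(p,\tilde x)-h_x(p,\tilde x)(x-\tilde x).$$

With $\tilde u=u^k$, the equality constraint in (1.4) reads $h(p,x)=b_h+\varphi$. Substituting this into the stationarity condition shows that the LCL method is scheme (2.2), with $\Phi$ and $N$ as in Section 4 and

$$R(p,\tilde u,u)=\Big((h_x(p,x)-h_x(p,\tilde x))^{\mathrm T}(\lambda-\tilde\lambda)-c\,h_x(p,x)^{\mathrm T}\varphi,\ \ \varphi,\ \ 0\Big). \tag{5.1}$$

This residual perturbs the tilt as well as the right-hand side. We may take $V=\mathbb R^n\times\mathbb R^l\times\{0\}$ or $V=\mathbb R^\nu$.

The function $\varphi$ is locally Lipschitzian in $(p,\tilde x,x)$. Both $\varphi$ and, almost everywhere, its derivative are $O(\|x-\tilde x\|)$. The first product in (5.1) has two Lipschitzian factors, each of which is $O(\|u-\tilde u\|)$. Hence $\|R'\|\le M\|u-\tilde u\|$ almost everywhere near $(0,\bar u,\bar u)$, for some $M>0$. Since the sets $\{\|u-\tilde u\|<t\}$ are convex, condition (2) of Theorem 1 holds with $\theta=0$.

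In particular, $\|R\|\le M\|u-\tilde u\|^2$, and (2.4) gives $e_{k+1}\le2\rho Me_k^2$. Thus $e_k=O(2^{-2^k})$ when $e_0$ is small. Theorem 1 and Lemma 4 yield the next result.

**Theorem 4.** *Let $g(p,x)=-x$, let $\bar u$ be a regular solution of (1.2), and let $c\ge0$. There is $\delta>0$ such that the following holds for every $u^0$ sufficiently close to $\bar u$. For $(p,a,b)$ near $0$, the LCL method with condition (1.5) has unique iterates, which are Lipschitzian in the parameters uniformly in $k$. Moreover:*

(a) *The derivatives of the iterates with respect to $(p,a,b)$ converge to the derivative of the solution in the mean on a neighborhood of $0$. The same is true for the parameters $(p,a,b_h)$ with $b_g=0$.*

(b) *If the second derivatives of the data have mean modulus $\omega$ at $\bar x$ and (1.7) holds, then the derivatives converge at almost every $(p,a,b)$ near $0$.*

To see that the tilt is needed, consider the problem

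$$f_*(x)\to\min,\qquad x_1+\tfrac12x_2^2=b. \tag{5.2}$$

We omit the bounds, since they can be made inactive by translating the variables. The solution is $x=(b,0)$, $\lambda=-b$, and it is regular at $b=0$. By Theorem 1(a), the iterates are uniformly Lipschitzian in $b$ and converge uniformly. A step from $(\tilde x,\tilde\lambda)$ to $(x,\lambda)$ is described by $\varphi=\frac12(x_2-\tilde x_2)^2$ and

$$\begin{gathered}x_1=b+\tfrac12\tilde x_2^2-\tilde x_2x_2,\qquad\lambda=-x_1-\tfrac12\Psi_1(x)-c\varphi,\\(1+\tilde\lambda+c\varphi)x_2+\tfrac12\Psi_2(x)=-\tilde x_2(\lambda-\tilde\lambda).\end{gathered} \tag{5.3}$$

Let $\tau$ stand for quantities that are arbitrarily small, uniformly in $k$, when $b$ and $u^0$ are close enough to zero. By (3.5), the last equation in (5.3) gives

$$x_2^{k+1}=-(1+\tau)\,x_2^k(\lambda^{k+1}-\lambda^k). \tag{5.4}$$

In particular, $x_2^{k+1}=\tau x_2^k$. The first two equations then give $\lambda^{k+1}+b=-(\frac{1+c}2+\tau)(x_2^k)^2$, whence

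$$\lambda^{k+1}-\lambda^k=\Big(\frac{1+c}2+\tau\Big)(x_2^{k-1})^2,\qquad k\ge1. \tag{5.5}$$

Let $x_2^0\ne0$. If $x_2^1=0$, then $\lambda^1=\lambda^0$ by (5.4), and (5.3) forces $b=-\lambda^0-\frac{1+c}2(x_2^0)^2$. For all other $b$, relations (5.4) and (5.5) show by induction that $x_2^k\ne0$ for every $k$.

Differentiating the first two equations of (5.3) in $b$ and using (3.5), we obtain

$$\dot x_1^k=1+o(1),\qquad\dot\lambda^k=-1-\tfrac12\Psi_{11}(x^k)+o(1)$$

uniformly almost everywhere. Thus Lemma 3 applies. Whenever $\Psi_{11}(x^k)\le-1/2$, we have $\dot\lambda^k\ge-3/4-o(1)$, whereas the correct value is $-1$.

To see that (1.7) is needed, take $F\in\mathcal F$ and consider

$$\int_1^xF(t)\,dt-ax\to\min,\qquad\tfrac12(x^2-1)=b_h,\qquad-x\le b_g. \tag{5.6}$$

For zero parameters, the solution $\bar u=(1,0,0)$ is regular and the bound is inactive. Put $x^*=\sqrt{1+2b_h}$. The linearized constraint alone determines the primal iterates:

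$$x^{k+1}-x^*=\frac{(x^k-x^*)^2}{2x^k},\qquad\dot x^{k+1}=\frac1{x^k}+\frac12\Big(1-\Big(\frac{x^*}{x^k}\Big)^2\Big)\dot x^k,$$

where the dot refers to $b_h$.

Let $\Xi$ be a small box of pairs $(b_h,x^0)$ centered at $(0,1)$. The second relation gives $\dot x^k\in[1/2,2]$ for $k\ge1$, which implies (A). The first gives (B) with $\varepsilon_k=2^{-2^k}$ whenever $x^0\ne x^*$. Property (C) is trivial, because $x^k$ does not depend on $F$.

By (2.2), $F(x^k)+\lambda^kx^k-a$ is the first component of $R^k$. Its derivative tends to zero by (2.7), since $\theta=0$. The solution satisfies $F(x^*)+\lambda^*x^*-a=0$, and $\dot x^*\ne0$. Hence, at almost every point, convergence of $(\dot x^k,\dot\lambda^k)$ to $(\dot x^*,\dot\lambda^*)$ would force $F'(x^k)\to F'(x^*)$. An application of Lemma 2 completes the proof of our last theorem.

**Theorem 5.** *Let $c\ge0$.*

(a) *Apply the LCL method with condition (1.5) to problem (5.2), starting sufficiently close to the solution with $x_2^0\ne0$. Along any fixed subsequence, the derivatives of the iterates with respect to $b$ fail to converge to the derivative of the solution at almost every $b$ near $0$.*

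(b) *Let $\omega$ be a modulus violating (1.7). There is a problem (5.6) whose data have second derivatives with mean modulus $\omega$ and which has the following property. For almost every $(u^0,a,b)$ near $(\bar u,0,0)$, the derivatives of the LCL iterates with respect to $b_h$ do not converge to the derivative of the solution.*

Conditions (1.6) and (1.7) are exact for the class of all problems with a given mean modulus. An individual problem may behave better. For instance, in the setting of Theorem 1, inequality (2.8) gives convergence almost everywhere whenever the restriction of $S$ to $\mathbb R^d\times V$ is strictly differentiable almost everywhere. This is the case if $S$ is path differentiable [9].

The criteria also cover data that are not of this kind. Let $f''$ equal $2$ on a dense union of open intervals of lengths $4^{-j}$, $j\ge1$, and $1$ elsewhere. Then $f''$ has mean modulus $\sqrt t$. However, the Clarke differential of $f'$ equals $[1,2]$ on a set of positive measure, so $f'$ is not path differentiable.

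Neither of the two methods is better than the other in all respects. When all the parameters vary, the LCL method needs less smoothness. For convergence almost everywhere, it suffices that $\omega(t)=(\ln\ln(1/t))^{-\alpha}$ near zero with $\alpha>1$, whereas the corresponding scale for the multiplier method with a constant penalty parameter is $(\ln(1/t))^{-\alpha}$ with $\alpha>1$. When only the right-hand side varies, the multiplier method is the reliable one. On problem (5.2), where $S'$ is constant, (2.8) shows that its derivatives converge in the essential supremum norm at a geometric rate. On the same problem, the derivatives of the quadratically convergent LCL iterates miss the correct limit at almost every $b$.
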